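# The Exact Price of Unknown Distributions in the Stochastic Multiple-Choice Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic multiple-choice knapsack problem, a decision maker picks at most one of $K$ random items per time step and then sees the values and weights of all of them. We ask how much of the optimal value $\mathrm{OPT}$ she can secure when the distributions are unknown and the knapsack may be small. Scale values and weights to $[0,1]$, and let the integer $B$ be the capacity. Up to an additive $O(\ln^{1/3}K)$, the answer is the number $A<\mathrm{OPT}$ at which the Kullback-Leibler divergence between the negative binomial laws of shape $B$ and means $\mathrm{OPT}$ and $A$ equals $(1+o(1))\ln K$. This holds as $K\to\infty$, uniformly in $B$ and $\mathrm{OPT}$. We attain this value with MW-S-MCKP, an efficient algorithm that does not know $\mathrm{OPT}$, and we prove a matching lower bound. In particular, the optimal competitive ratio is asymptotic to the root $r\in(0,1)$ of $1/r-1+\ln r=(\ln K)/B$. With no bound on the weights at all, it is $(1+o(1))/\ln K$.

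## 1 Introduction

Knapsack problems model the spending of a limited resource. In their sequential and stochastic forms, the cost of an action is known only after it has been paid. The stochastic multiple-choice knapsack problem (S-MCKP) of [Tran-Thanh *et al.*, 2015] is such a model, with a distinctive kind of feedback. At each of $T$ time steps, the values and weights of all $K$ items are revealed after the decision, even if no item was chosen. In its motivating example, a rescue robot with a limited battery learns from other searchers what each trip would have cost. The decision maker can therefore learn by waiting, which uses time but no capacity.

For unknown distributions, that paper states performance losses of order $\tilde O(\sqrt T)$. One of its bounds depends on neither the capacity nor the size of the weights. This suggests that free observations make the size of the knapsack irrelevant to learning. However, a robot whose battery can be emptied by a few unlucky trips faces a dilemma. If it acts early, it may stop before it has learnt which trips are safe. If it waits, it runs out of time. We thus ask: *how large must the knapsack be for a given fraction of the optimum to be attainable, and what can be attained when it is smaller?*

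We answer this question, including the leading constants. Let $B$ be the capacity in units of the largest weight, and measure value in units of the largest value. The answer is expressed through

$$d_B(M,A)=M\ln\frac MA-(M+B)\ln\frac{M+B}{A+B},\qquad M\ge A>0. \tag{1}$$

This is the Kullback-Leibler divergence between the negative binomial laws of shape $B$ and means $M$ and $A$. Our contributions are the following.

- We give an algorithm, MW-S-MCKP, whose expected value is at least $A-O(\ln^{1/3}K)$, where $d_B(\mathrm{OPT},A)=\ln K+O(\ln^{2/3}K)$. This holds for every capacity, horizon and distribution.
- We prove a matching lower bound for every integer $B$ and every value of $\mathrm{OPT}$. We also show that no algorithm meets the capacity-free bound mentioned above.
- We deduce that, for large $\mathrm{OPT}$, securing a fraction $r$ of the optimum takes a capacity of $(1+o(1))\ln K/(1/r-1+\ln r)$. When $B$ and $\mathrm{OPT}$ are both much larger than $\ln K$, the minimax loss is $(1+o(1))\sqrt{2\,\mathrm{OPT}(1+\mathrm{OPT}/B)\ln K}$.

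Section 2 discusses earlier work, and Section 3 sets out the model. The algorithm is in Section 4 (Theorem 1) and the lower bound is in Section 5 (Theorem 2). Section 6 evaluates the bounds in the main regimes.

## 2 Related Work

[Tran-Thanh *et al.*, 2015] handle unknown distributions by feeding empirical estimates to a dynamic program, a fractional relaxation, or a greedy rule. For the first two methods they state, with proof sketches, losses of order $\sqrt{T\ln T}+K$. When only the chosen item is observed, S-MCKP becomes a case of bandits with knapsacks. There, [Badanidiyuru *et al.*, 2013] prove a loss of $\tilde O(\sqrt{K\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B})$. This is tight for that feedback up to polylogarithmic factors, and is vacuous for $B\le K$.

Closer to our setting is the work on budgeted learning with full feedback. The Lagrangian algorithm of [Immorlica *et al.*, 2019] has loss $O((T/B)\sqrt{T\ln(KT)})$ on stochastic inputs, which is informative only when $B$ exceeds $\sqrt T$. [Stradi *et al.*, 2025] and [Braverman *et al.*, 2026] obtain $\sqrt T$-type bounds on adversarial inputs, against benchmarks that follow a spending plan. [Chen *et al.*, 2024] obtain an instance-dependent constant loss when $B$ is proportional to $T$ and the relaxation has a unique, non-degenerate solution. These results cover models more general than ours, but they do not address capacities of order $\ln K$ or less. We know of no earlier result that gives the optimal ratio in that range, or the leading constant of the minimax loss as a function of $B$ and $\mathrm{OPT}$.

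Two neighbouring problems are better understood. If the items are revealed *before* the choice, a ratio of $1-O(1/\sqrt B)$ is attainable for any $K$ [Kesselheim *et al.*, 2014]. If there are no weights, we have prediction with expert advice. Its minimax regret is asymptotic to $\sqrt{(T/2)\ln K}$ [Cesa-Bianchi *et al.*, 1997], and tight rates in terms of relative entropy appear in [Freund and Schapire, 1999].

We use several known tools. Our item weights follow the Prod update of [Cesa-Bianchi *et al.*, 2007]. We price capacity by online gradient steps [Zinkevich, 2003], with a stopping argument as in [Balseiro *et al.*, 2023]. We tune a learning rate by the be-the-leader argument [Kalai and Vempala, 2005], using an index in the style of KL-UCB [Garivier and Cappé, 2011]. Keeping one of several simulated packings at random is a familiar device for online knapsacks (see, e.g., [Han *et al.*, 2015]). Our lower bound hides one good item, as in [Badanidiyuru *et al.*, 2013], and uses the moment argument of [Arimoto, 1973]. The main new step is to tie the probability of acting to the size of the multiplicative update, which makes the analysis produce Eq (1) exactly.

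## 3 The S-MCKP Model

### 3.1 Items, Capacity and Benchmark

At each time step $t=1,\dots,T$, the vector $(v_t(k),w_t(k))_{k=1}^K$ of values and weights is drawn independently from an unknown distribution $D$. Its coordinates may be arbitrarily correlated. The decision maker chooses an index $k\in\{0,\dots,K\}$ and then sees the whole vector. Item $0$ has value and weight $0$, and stands for choosing nothing.

We follow the Bellman equations (2)–(4) of [Tran-Thanh *et al.*, 2015]. Items may be chosen while the total weight chosen so far is below the capacity $C$, and every chosen item yields its value.

Values lie in $[0,V]$ and weights in $[0,W]$. Truncating weights at $C$ does not change the value of any policy, so we may assume $W\le C$. We rescale so that $V=W=1$, and the capacity becomes $B=C/W\ge1$. The case $B=1$ therefore covers arbitrary non-negative weights.

Let $\mu_k$ and $\nu_k$ be the mean value and weight of item $k$. Let $\mathrm{OPT}$ be the expected value of the best policy that knows $D$. An *algorithm* may be randomised and knows only $K$, $B$ and $T$. We write $\mathrm{ALG}$ for its expected value. The quantity we study is the minimax value

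$$\mathrm{VAL}(K,B,M)=\inf_{T\ge M}\ \sup_{\text{algorithms}}\ \inf_{D:\ \mathrm{OPT}=M}\mathrm{ALG}.$$

Throughout, $L=\ln(K+1)$ and $\psi(y)=y-1-\ln y$.

### 3.2 The Negative Binomial Divergence

With each pair $M>A>0$ we associate

$$y=\frac{M+B}{A+B}>1,\qquad \theta=\frac MA-y=\frac{B(M-A)}{A(A+B)}>0,\qquad x=\frac{Ay}{M}=\frac{y}{y+\theta}<1 .$$

Direct calculation gives

$$\theta A=B(y-1)=M(1-x),\qquad d_B(M,A)=M\ln\frac1x-B\ln y=M\psi(x)+B\psi(y), \tag{2}$$

$$\partial_A d_B=-\theta,\qquad \partial_M d_B=\ln\frac1x=\ln\frac{M}{M+B}-\ln\frac{A}{A+B}. \tag{3}$$

We set $d_B(M,A)=0$ for $A\ge M$. As $A$ runs over $(0,M]$, $d_B(M,A)$ decreases strictly from $\infty$ to $0$. For $\ell>0$ we can thus define

$$f_\ell(M)=\text{the unique }A\in(0,M)\text{ with }d_B(M,A)=\ell,\qquad f_\ell(0)=0 .$$

Likewise, by Eq (3), each $a>0$ has a unique $M>a$ with $d_B(M,a)=\ell$. We write $\Theta(a)$ for the value of $\theta$ at this pair. The next two lemmas collect the facts we need.

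**Lemma 1** *If $d_B(M,A)=\ell>0$, then*

*(i) $B\ln y\le\sqrt{2B\ell}$ and $\theta A\le \ell+\sqrt{2B\ell}$;*

*(ii) $\theta^2A\le2\ell(1+\theta)$ and $\theta\le 2\ell/A+\sqrt{2\ell/A}$.*

*Proof.* For (i), use $B(\ln y)^2/2\le B\psi(y)\le\ell$ and $\theta A=B\psi(y)+B\ln y$.

For (ii), we have $\psi(x)\ge(1-x)^2/2$ and $\psi(y)\ge(y-1)^2/(2y)$. Eq (2) then gives

$$2\ell\ge\theta A\Big(\frac{\theta}{y+\theta}+\frac{y-1}{y}\Big)\ge\theta A\,\frac{y+\theta-1}{y+\theta}\ge\frac{\theta^2A}{1+\theta}.$$

Solving this quadratic inequality gives the last bound. ∎

For $M,\theta>0$, define

$$\Lambda_M(\theta)=\min_{y\ge1}\big\{M\ln(1+\theta/y)+B\psi(y)\big\}.$$

**Lemma 2** *Fix $\ell>0$.*

*(i) $\Theta$ is a continuous decreasing bijection of $(0,\infty)$, and $a\Theta(a)$ is increasing.*

*(ii) Let $\Gamma$ be an antiderivative of the inverse function $\Theta^{-1}$. Let $M>0$, $A=f_\ell(M)$ and $\theta^*=\Theta(A)$. Then for all $\theta>0$,*

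$$\Lambda_M(\theta)\ \ge\ \ell+\theta^*A+\Gamma(\theta)-\Gamma(\theta^*).$$

*Proof.* (i) The map $(M,A)\mapsto(y,\theta)$ is a bijection onto $(1,\infty)\times(0,\infty)$. Its inverse is

$$A=B(y-1)/\theta,\qquad M=B(y-1)(1+y/\theta). \tag{4}$$

In these coordinates, Eq (2) reads

$$d_B=B\Big(1-\frac1y\Big)\int_0^1y\ln\Big(1+\frac{\omega\theta}{y}\Big)d\omega+B\psi(y).$$

This is strictly increasing in both $\theta$ and $y$. For fixed $\theta$, it runs from $0$ to $\infty$ as $y$ grows. Hence the level set $d_B=\ell$ is the graph of a continuous decreasing function $\hat y(\theta)$ on $(0,\infty)$. Along it, $\theta A=B(\hat y(\theta)-1)$ decreases in $\theta$, and $A$ decreases from $\infty$ to $0$. This proves (i), and shows that $\Gamma'(\theta)=B(\hat y(\theta)-1)/\theta$.

(ii) The $y$-derivative of the expression defining $\Lambda_M$ has the sign of $B(y-1)(1+y/\theta)-M$. So the unique minimiser $y_M(\theta)$ solves the second equation in (4), and it increases with $\theta$. By the envelope theorem,

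$$\Lambda_M'(\theta)=\frac{M}{y_M(\theta)+\theta}=\frac{B(y_M(\theta)-1)}{\theta}.$$

The increasing function $y_M$ and the decreasing function $\hat y$ agree at $\theta^*$. Therefore $\Lambda_M-\Gamma$ is smallest at $\theta^*$. Finally, Eq (2) at the pair $(M,A)$ gives $\Lambda_M(\theta^*)=M\ln(1/x)-B\ln y+B(y-1)=\ell+\theta^*A$. ∎

## 4 An Algorithm for All Capacities

We first describe MW-S-MCKP and state its guarantee (Section 4.1). We then prove the guarantee (Section 4.2).

### 4.1 Multiplicative Weights with Waiting

The parameters are

$$s=L^{1/3}+10,\quad \ell=s^3,\quad N=\Big\lceil \frac{s^2}{B}\Big\rceil,\quad \Delta=\frac{2\ell+\sqrt{2B\ell}}{B},\quad \kappa=\Delta\sqrt{\frac{N}{3B}} .$$

In this section, $\Theta$ and $\Gamma$ refer to this $\ell$. The algorithm fills $N$ *virtual knapsacks* of capacity $B$, one after another. It can simulate them because all outcomes are observed. One of them, chosen at random, is the real knapsack.

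**Initialisation:** Draw $J$ uniformly from $\{1,\dots,N\}$ and open the first virtual knapsack. Let $p_1$ be uniform on $\{0,\dots,K\}$, and set $y_1=N$ and $S_0=s$.

**Iterative steps:** For $t=1,2,\dots$:

1. Set $\theta_t=\Theta(TS_{t-1}/t)$. With probability $N/y_t$, draw $k_t$ from $p_t$. Otherwise set $k_t=0$.
2. Put item $k_t$ into the open virtual knapsack. If that knapsack is number $J$, choose $k_t$ in the real problem. Otherwise choose nothing.
3. Observe all values and weights. Set $u_t=v_t(k_t)/N$ and $z_t=w_t(k_t)/N$, and update
$$p_{t+1}(k)\propto p_t(k)\big(1+\theta_tv_t(k)+(y_t-1)(1-w_t(k))\big),$$
$$S_t=S_{t-1}+u_t,\qquad y_{t+1}=\text{the point of }[N,N+\Delta]\text{ nearest to }y_t+\kappa(z_t-B/T).$$
4. If the load of the open virtual knapsack is at least $B$, close it and open the next one. If all $N$ are closed, or $t=T$, then STOP.

The number $y_t$ has two roles. The algorithm charges $y_t-1$ per unit of weight, and, averaged over $J$, it acts with probability $1/y_t$. So while the items favoured by $p_t$ are too heavy, it mostly waits, and it keeps learning as it does so. The virtual knapsacks allow this pacing even when one item can fill the real knapsack. For $B\ge s^2$ there is only one of them. The reward $\theta_t$ per unit of value is tuned to the projected final value $TS_{t-1}/t$, which removes the need to know $\mathrm{OPT}$.

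Each step takes $O(K)$ arithmetic operations and the solution of one monotone scalar equation, for $\Theta$.

**Theorem 1** *For all $K$, $T$, $B\ge1$ and $D$, MW-S-MCKP satisfies*

$$\mathrm{ALG}\ \ge\ f_\ell(\mathrm{OPT})-s,\qquad\text{where } s=L^{1/3}+10\text{ and }\ell=s^3=L+O(L^{2/3}).$$

### 4.2 Performance Analysis of the Algorithm

Let $M=\mathrm{OPT}$, which we may assume is positive. Let $\tau\le T$ be the last step of the virtual run, and put $e_t=z_t-B/T$. All sums below are over $1\le t\le\tau$. The virtual run is independent of $J$, so

$$\mathrm{ALG}=\mathbb E\sum u_t=\mathbb E[S_\tau]-s. \tag{5}$$

We prove one lemma for each of $p_t$, $y_t$ and $\theta_t$.

**Lemma 3** $\displaystyle\ \mathbb E\sum\frac{\Lambda_M(\theta_t)}{T}\le L+s^2+\mathbb E\sum\big(\theta_tu_t-(y_t-1)e_t\big).$

*Proof.* Let $q(k)$ be the expected fraction of the $T$ steps at which the optimal policy chooses $k$, where steps after it stops count as $k=0$. Each choice is independent of the current outcome, and the total weight chosen is at most $B+1$. Hence

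$$\langle q,\mu\rangle=M/T,\qquad\langle q,\nu\rangle\le(B+1)/T. \tag{6}$$

Put $\alpha_t=\theta_t/y_t$ and $\beta_t=1-1/y_t$. After division by $y_t$, the update factor in Step 3 is $1+\alpha_tv_t(k)-\beta_tw_t(k)>0$. For $v,w\in[0,1]$,

$$\ln(1+\alpha_tv-\beta_tw)\ge v\ln(1+\alpha_t)-w\ln y_t,$$

since the difference of the two sides is concave and is non-negative at the four corners of the square. For every $k$ we also have

$$0\ge\ln p_{\tau+1}(k)=-L+\sum\ln\big(1+\alpha_tv_t(k)-\beta_tw_t(k)\big)-\sum\ln\big(1+\alpha_t\langle p_t,v_t\rangle-\beta_t\langle p_t,w_t\rangle\big).$$

Averaging over $k\sim q$ and using $\ln(1+a)\le a$, we obtain

$$\sum\big(\langle q,v_t\rangle\ln(1+\alpha_t)-\langle q,w_t\rangle\ln y_t\big)\le L+\sum\big(\alpha_t\langle p_t,v_t\rangle-\beta_t\langle p_t,w_t\rangle\big).$$

The event $\{t\le\tau\}$ and the quantities $p_t,y_t,\theta_t$ are determined before step $t$. Given the past and $(v_t,w_t)$, the means of $u_t$ and $z_t$ are $\langle p_t,v_t\rangle/y_t$ and $\langle p_t,w_t\rangle/y_t$. Taking expectations and using Eq (6) therefore gives

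$$\mathbb E\sum\frac{M\ln(1+\theta_t/y_t)-(B+1)\ln y_t}{T}\le L+\mathbb E\sum\big(\theta_tu_t-(y_t-1)z_t\big).$$

Add $\mathbb E\sum(y_t-1)B/T$ to both sides. The numerator on the left becomes

$$M\ln(1+\theta_t/y_t)+B\psi(y_t)-\ln y_t\ \ge\ \Lambda_M(\theta_t)-\ln y_t .$$

Since $y_t\le N+\Delta\le3s^3$ and $s\ge10$, we have $\ln y_t\le s^2$, and the claim follows. ∎

**Lemma 4** *On every run,* $\ \sum(y_t-1)e_t\ge\Delta B(1-\tau/T)-6s^2$.

*Proof.* We have $(N-1)\sum e_t\ge-(N-1)B\ge-s^2$. It thus suffices to show

$$\sum(y_t-N)e_t\ge\Delta B(1-\tau/T)-5s^2. \tag{7}$$

Every virtual load is at most $B+1$, so $\sum z_t\le B+1\le2B$. If $\tau<T$, then all virtual knapsacks are closed, so $\sum z_t\ge B$.

Suppose first that $B/T>1/N$. Since $z_t\le1/N$, every $e_t$ is negative and $\sum z_t<B$. Then $y_t\equiv N$ and $\tau=T$, so Eq (7) holds.

Otherwise, $z_t$ and $B/T$ both lie in $[0,1/N]$, so $\sum e_t^2\le\sum(z_t+B/T)/N\le3B/N$. For any $y\in[N,N+\Delta]$,

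$$(y_{t+1}-y)^2\le(y_t-y)^2+2\kappa(y_t-y)e_t+\kappa^2e_t^2 .$$

Summing over $t$, and using $NB\ge\max\{s^2,B\}$, we get

$$\sum(y-y_t)e_t\le\frac{\Delta^2}{2\kappa}+\frac{3\kappa B}{2N}=\frac{\sqrt3\,(2\ell+\sqrt{2B\ell})}{\sqrt{NB}}\le2\sqrt3\,s^2+\sqrt6\,s^{3/2}\le5s^2 .$$

If $\tau=T$, take $y=N$. If $\tau<T$, take $y=N+\Delta$ and use $\sum e_t\ge B(1-\tau/T)$. In both cases we obtain Eq (7). ∎

**Lemma 5** *On every run, and for every $\theta^*>0$,*

$$\sum\Big(\theta_tu_t-\frac{\Gamma(\theta_t)-\Gamma(\theta^*)}{T}\Big)\le\theta^*S_\tau+3s^2 .$$

*Proof.* Let $H_t(\theta)=\theta S_t-(t/T)\Gamma(\theta)$, so that $\inf H_0=0$. For $t\ge1$, $H_t$ is convex and is minimised at $\theta_t^+=\Theta(TS_t/t)$. Hence

$$\inf H_t-\inf H_{t-1}\ge H_t(\theta_t^+)-H_{t-1}(\theta_t^+)=\theta_t^+u_t-\Gamma(\theta_t^+)/T .$$

Summing gives $\sum(\theta_t^+u_t-\Gamma(\theta_t^+)/T)\le H_\tau(\theta^*)$. Since $\theta_t\ge\theta_t^+$ and $\Gamma$ is increasing, it remains to show that $\sum(\theta_t-\theta_t^+)u_t\le3s^2$.

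Lemma 2(i) gives $S_{t-1}\theta_t\le S_t\theta_t^+$ and $\theta_t^+\le\Theta(S_t)$. Also, $u_t\le1$ and $S_t\le1.1\,S_{t-1}$. Therefore

$$(\theta_t-\theta_t^+)u_t\le\frac{\Theta(S_t)u_t^2}{S_{t-1}}\le1.1\int_{S_{t-1}}^{S_t}\frac{\Theta(a)}{a}\,da .$$

By Lemma 1(ii), the sum of these terms is at most

$$1.1\int_s^\infty\Big(\frac{2\ell}{a^2}+\frac{\sqrt{2\ell}}{a^{3/2}}\Big)da=1.1\,(2s^2+2\sqrt2\,s)\le3s^2 .\qquad∎$$

*Proof of Theorem 1.* Let $A=f_\ell(M)$ and $\theta^*=\Theta(A)$. In Lemma 3, bound the left side by Lemma 2(ii) and the right side by Lemmas 4 and 5. The terms involving $\Gamma$ cancel, leaving

$$(\ell+\theta^*A)\,\mathbb E[\tau/T]+\Delta B\,\mathbb E[1-\tau/T]\le L+10s^2+\theta^*\,\mathbb E[S_\tau].$$

By Lemma 1(i), $\Delta B\ge\ell+\theta^*A$, so the left side is at least $\ell+\theta^*A$. Moreover, $\ell=s^2L^{1/3}+10s^2\ge L+10s^2$. Hence $A\le\mathbb E[S_\tau]$, and Eq (5) completes the proof. ∎

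The proof uses the optimal policy only through Eq (6). So the theorem also holds with the value of the fractional relaxation in place of $\mathrm{OPT}$. In the variant of the model where an overflowing item ends the process and yields nothing, the algorithm loses at most one item, and the theorem holds with $-s-1$ in place of $-s$.

## 5 A Matching Lower Bound

We begin with an example showing that the capacity must matter (Section 5.1). We then refine it to match Theorem 1 (Section 5.2).

Both arguments use $K$ independent items. Under $D_0$, all of them are *decoys*. Under $D_j$, for $1\le j\le K$, item $j$ is *good* and the rest are decoys. Fix an algorithm, and let $X_j$ be the fraction of the $T$ steps at which it chooses $j$. Let $Z_j$ be the likelihood ratio of $D_j$ to $D_0$ on all $T$ outcome vectors. Since $\sum_jX_j\le1$,

$$\varepsilon:=\min_j\mathbb E_j[X_j]\le\frac1K\,\mathbb E_0\Big[\sum_jZ_jX_j\Big]\le\frac1K\,\mathbb E_0\big[\max_jZ_j\big]. \tag{8}$$

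### 5.1 Linear Loss with Large Weights

Theorem 2 of [Tran-Thanh *et al.*, 2015] states a loss of at most $V(2\sqrt{T\ln2T}+2K+1)$, with no condition on $C$ or $W$. No algorithm achieves this.

To see why, we work in unscaled units, with $K=50$, $C=T+1$, and all values equal to $1$. The good item always weighs $1$, so $\mathrm{OPT}=T$. A decoy weighs $T+2$ with probability $2/T$, and $1$ otherwise. At most one heavy item is ever chosen, so the expected number of decoys chosen is at most $T/2$. Since $Z_j\le(1-2/T)^{-T}$, Eq (8) gives $\varepsilon\le e^2/50+o(1)$. Thus, for large $T$, every algorithm loses more than $T/3$ on some $D_j$.

Here $W$ grows with $T$, so the example does not conflict with an $\tilde O(\sqrt T)$ rate for fixed $W$.

### 5.2 The General Bound

**Theorem 2** *There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$, let $B\ge1$ be an integer, and let $M>0$. For all sufficiently large $T$ and every algorithm, there is a distribution with $\mathrm{OPT}=M$ on which*

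$$\mathrm{ALG}\le\max\big\{2,\ f_{L-4L^{2/3}}(M)\big\}.$$

*Proof.* Every requirement below that $K$ be large is independent of $B$ and $M$. Put

$$\ell_0=L-3L^{2/3},\qquad\sigma=\min\{1,\ L^{1/6}/\sqrt B\},\qquad\delta=\sqrt{\pi/B}\;e^{-L^{1/3}/4}.$$

Let $M_0$ be the smallest number with $M_0\ge M/(1-\delta)$ and $A_0:=f_{\ell_0}(M_0)\ge1$. Let $x,y,\theta$ belong to the pair $(M_0,A_0)$. For large $K$, Lemma 1 and Eq (2) give

$$1+\theta\le4L,\qquad\theta^2A_0\le8L^2,\qquad\theta A_0\le3L\sqrt B,\qquad M_0\ln(1/x)\le3L\sqrt B. \tag{9}$$

All values and weights are independent Bernoulli variables, with the following means.

| | value | weight |
|---|---|---|
| good item | $M_0/T$ | $B(1-\sigma)/T$ |
| decoy | $M_0x/T=A_0y/T$ | $By/T$ |

*Step 1: the optimum is at least $M$.* Consider the policy that always chooses the good item. If $\sigma=1$, it never fills the knapsack and earns $M_0$.

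Otherwise, $B\sigma^2=L^{1/3}$. The good item's total weight before step $t$ is binomial with mean $B(1-\zeta)$, where $\zeta\ge\max\{\sigma,(T-t+1)/T\}$. By the Chernoff bound, it is at least $B$ with probability at most

$$\big(e^{\zeta}(1-\zeta)\big)^B\le e^{-B\zeta^2/2}\le e^{-L^{1/3}/4}\,e^{-B((T-t+1)/T)^2/4}.$$

The average of this over $t$ is at most $e^{-L^{1/3}/4}\int_0^\infty e^{-B\omega^2/4}d\omega=\delta$. Hence $\mathrm{OPT}\ge M_0(1-\delta)\ge M$.

By symmetry, $\mathrm{OPT}$ is the same for $D_1,\dots,D_K$. Multiplying all values by $M/\mathrm{OPT}\le1$ makes it exactly $M$. An algorithm for the scaled instances yields one for the unscaled instances that earns at least as much. So it suffices to bound $\mathrm{ALG}$ on the unscaled instances.

*Step 2: earning more than $A_0$ requires the good item.* Take $j$ with $\mathbb E_j[X_j]=\varepsilon$. Let $n$ be the expected fraction of steps spent on decoys under $D_j$. The weights are $0$ or $1$ and $B$ is an integer, so the total weight chosen never exceeds $B$. Thus $yn+(1-\sigma)\varepsilon\le1$, and

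$$\mathrm{ALG}=A_0yn+M_0\varepsilon\le A_1:=A_0+\varepsilon\,(M_0-A_0+\sigma A_0). \tag{10}$$

*Step 3: the good item is rarely found.* Let $\xi=L^{-1/2}$. By Jensen's inequality, $(\mathbb E_0\max_jZ_j)^{1+\xi}\le K\,\mathbb E_0[Z_1^{1+\xi}]$. Eq (8) then gives

$$\varepsilon^{1+\xi}\le K^{-\xi}\,\mathbb E_0[Z_1^{1+\xi}]. \tag{11}$$

The ratio $Z_1$ is a product of two independent factors, one for values and one for weights. Each compares $T$ Bernoulli variables of mean $a/T$ with $T$ of mean $b/T$. As $T\to\infty$, the logarithm of the $(1+\xi)$-th moment of such a factor tends to

$$a(a/b)^\xi-(1+\xi)a+\xi b=\xi I+a(e^{\xi\eta}-1-\xi\eta),$$

where $\eta=\ln(a/b)$ and $I=a\eta-a+b$. Write $\eta^+=\max\{\eta,0\}$. We have $I=a(e^{-\eta}-1+\eta)\ge a\eta^2/(2+\eta^+)$, and $e^\omega-1-\omega\le\omega^2$ for $\omega\le1$. So if $\xi\eta\le1$, the limit is at most

$$\xi I\big(1+\xi(2+\eta^+)\big).$$

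This also holds for $a=0$, with $I=b$ and $\eta^+=0$.

For the values, $I=M_0\psi(x)$ and $\eta=\ln(1+\theta/y)\le\ln4L$ by Eq (9), so $\xi\eta\le1$ for large $K$. For the weights, $\eta^+=0$ and

$$I=B\psi(y)+B\sigma\ln y+B\big(\sigma+(1-\sigma)\ln(1-\sigma)\big)\le B\psi(y)+\sqrt2\,L^{2/3}+L^{1/3}.$$

Here we used Lemma 1(i), $\sigma\sqrt B\le L^{1/6}$, and $\sigma+(1-\sigma)\ln(1-\sigma)\le\sigma^2$. Adding the two contributions and using Eq (2),

$$\lim_{T\to\infty}\frac1\xi\ln\mathbb E_0[Z_1^{1+\xi}]\le L-(3-\sqrt2)L^{2/3}+O(\sqrt L\ln L).$$

For large $K$ this is strictly below $\ln K-L^{2/3}$. For large $T$, Eq (11) therefore gives $\varepsilon\le e^{-L^{1/6}/2}$.

*Step 4: conclusion.* If $A_0=1$, then $M_0=y+\theta=1+\theta+\theta/B\le8L$. So $A_1\le1+\varepsilon M_0\le2$ for large $K$.

Otherwise, $M=(1-\delta)M_0$. We move from $(M_0,A_0)$ to $(M_0,A_1)$, and then to $(M,A_1)$. By Eq (3), $|\partial_Ad_B|\le\theta$ on the first segment and $\partial_Md_B\le\ln(1/x)$ on the second. Hence

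$$d_B(M,A_1)\ge\ell_0-\theta(A_1-A_0)-\delta M_0\ln(1/x).$$

Eq (2) gives $\theta(M_0-A_0)=(\theta A_0)^2/B+\theta^2A_0$. So by Eqs (9) and (10),

$$\theta(A_1-A_0)\le20L^2\varepsilon,\qquad\delta M_0\ln(1/x)\le6L\,e^{-L^{1/3}/4}.$$

Both bounds tend to $0$ as $K\to\infty$. For large $K$ we obtain $d_B(M,A_1)\ge L-4L^{2/3}>0$, that is, $A_1\le f_{L-4L^{2/3}}(M)$. ∎

The weights in this proof are integers. For non-integer $B$, the same bound therefore holds with $f$ computed at $\lceil B\rceil$.

## 6 Evaluation of the Bounds

The two theorems determine both the minimax value and the minimax loss. The implied constants below are absolute.

**Corollary 1** *For all sufficiently large $K$, all integers $B\ge1$ and all $M\ge L$,*

$$\mathrm{VAL}=\big(1+O(L^{-1/3})\big)f_L(M)+O(L^{1/3}),\qquad M-\mathrm{VAL}=\big(1+O(L^{-1/3})\big)\big(M-f_L(M)\big).$$

*Proof.* Theorems 1 and 2 give $f_{\ell_1}(M)-s\le\mathrm{VAL}\le f_{\ell_2}(M)+2$, with $\ell_1,\ell_2=L+O(L^{2/3})$.

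Let $\ell\in[L/2,2L]$ and $A=f_\ell(M)$, so that $\partial A/\partial\ell=-1/\theta$. By Eq (2), $x\le e^{-\ell/M}$. As $\ell\le2M$,

$$M-A\ge\theta A=M(1-x)\ge0.4\,\ell .$$

Since $d_B$ is convex in $A$, we also have $\theta(M-A)\ge\ell$. So the $\ell$-derivatives of $\ln A$ and $\ln(M-A)$ are at most $3/\ell$ in absolute value. Changing $\ell$ by $O(L^{2/3})$ thus changes $A$ and $M-A$ by factors $1+O(L^{-1/3})$. In the second claim, the additive terms are absorbed because $M-f_L(M)\ge0.4L$. ∎

We next let the optimum grow. The optimal competitive ratio is $\rho(K,B)=\liminf_{M\to\infty}\mathrm{VAL}(K,B,M)/M$.

**Corollary 2** *Let $r\in(0,1)$ solve $1/r-1+\ln r=L/B$. As $K\to\infty$, uniformly over integers $B\ge1$,*

$$\rho=(1+o(1))\,r\qquad\text{and}\qquad1-\rho=(1+o(1))(1-r).$$

*In particular, $\rho\sim B/\ln K$ when $B=o(\ln K)$.*

*Proof.* For fixed $r'\in(0,1)$, Eq (1) gives $d_B(M,r'M)\to B\psi(1/r')$ as $M\to\infty$. By monotonicity, $f_L(M)/M\to r$, and Corollary 1 applies. The last claim follows from $\psi(y)\sim y$ as $y\to\infty$. ∎

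For $B=1$, this says that a fraction $(1+o(1))/\ln K$ of the optimum, and no more, can be secured with no assumption on the weights. The table shows the capacity needed for a fixed ratio as $K\to\infty$.

| ratio $r$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $B/\ln K$ | 0.149 | 0.620 | 3.26 | 21.9 | 174 |

Finally, we express the results as a performance loss.

**Corollary 3** *With $s$ and $\ell$ as in Theorem 1, the loss of MW-S-MCKP on every instance is at most*

$$\sqrt{2\ell\,\mathrm{OPT}\,(1+\mathrm{OPT}/B)}+s .$$

*If $K\to\infty$ and $\min\{B,M\}/\ln K\to\infty$, with $B$ an integer, then $M-\mathrm{VAL}\sim\sqrt{2M(1+M/B)\ln K}$.*

*Proof.* By Eq (3), $d_B(M,A)=\int_A^M\frac{B(M-a)}{a(a+B)}\,da$. Hence

$$\frac{B(M-A)^2}{2M(M+B)}\le d_B(M,A)\le\frac{B(M-A)^2}{2A(A+B)} .$$

The left inequality and Theorem 1 give the first claim. In the stated limit, the left inequality also gives $f_L(M)/M\to1$. The two bounds are then asymptotically equal at $A=f_L(M)$, and Corollary 1 gives the second claim. ∎

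For comparison with bounds in terms of $T$, let $\lambda=\max_k\mu_k/\nu_k$. Then $\mathrm{OPT}\le\min\{T,2\lambda B\}$, so the loss is at most $\sqrt{2\ell T(1+2\lambda)}+s$. This has neither the $\ln T$ factors nor the term linear in $K$ that appear in Theorem 3 of [Tran-Thanh *et al.*, 2015].

## 7 Conclusions

We determined the price of unknown distributions in S-MCKP at every scale of capacity and optimal value. Although observations are free, the capacity limits what can be earned while learning, and a constant fraction of the optimum requires room for order $\ln K$ of the heaviest items. The whole trade-off is given by the equation $d_B(\mathrm{OPT},A)=\ln K$, and a single algorithm attains it without knowing $\mathrm{OPT}$.

Our bounds meet as $K\to\infty$, and in the worst case over the horizon. We have not optimised the lower-order terms, which are large for moderate $K$. It remains open to find the exact ratio for small fixed $K$, and the leading constant when $B$ and $\mathrm{OPT}$ are prescribed fractions of $T$.
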